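\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newcommand\X{\mathbf X}
\newcommand\x{\mathbf x}
\renewcommand\Im{\operatorname{Im}}
\newcommand\bR{{\mathbb R}}
\newcommand\e{{\mathbb E}}
\newcommand\p{{\mathbb P}}
\newcommand\tr{\operatorname{tr}}
\newcommand\dist{\operatorname{dist}}
\newcommand\eps{\varepsilon}
\newcommand\cE{{\mathcal E}}
\newcommand\cQ{{\mathcal Q}}
\renewcommand\le{\leqslant}
\renewcommand\ge{\geqslant}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]

\begin{document}
\begin{center}
\Large The speed of large deviations in the Marchenko-Pastur theorem.
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study sample covariance matrices of $n$ i.i.d.\ vectors in $\bR^p$ with $p/n\to c\in(0,\infty)$, assuming nothing about the moments or the dependence of the entries. We bound the probability of a deviation from the Marchenko-Pastur law, from above and from below, in terms of the tails of quadratic forms of a single vector. It follows that the weak law of large numbers for quadratic forms, modulo a subspace of dimension $o(p)$, is necessary and sufficient for the Marchenko-Pastur theorem to hold with superexponentially small error probabilities. Whenever the Marchenko-Pastur theorem holds, we also obtain an exact Sanov-type formula for the large deviations of the spectrum at speed $n$.
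\end{abstract}

\section{Introduction}
Take a random vector $\x_p$ in $\bR^p$ and form the $p\times n$ matrix $\X_{pn}$ from $n$ independent copies of it. Denote by $\mu_{pn}$ the empirical spectral distribution (ESD) of $n^{-1}\X_{pn}\X_{pn}^\top$, which gives mass $1/p$ to each eigenvalue. Throughout, $p=p(n)$ satisfies $p/n\to c\in(0,\infty)$, and all limits are taken along this sequence.

Put $a=(1-\sqrt c)^2$ and $b=(1+\sqrt c)^2$. The Marchenko-Pastur law is
\[\mu_c=(1-1/c)^+\delta_0+\frac{\sqrt{(b-\lambda)(\lambda-a)}}{2\pi c\lambda}I(a\le\lambda\le b)\,d\lambda,\]
and one says that the Marchenko-Pastur theorem holds if
\begin{equation}\label{mp}
\mu_{pn}\to\mu_c\quad\text{weakly with probability one.}
\end{equation}
Extending results of Bai and Zhou \cite{BZ} and Pajor and Pastur \cite{PP}, Yaskov \cite{Y1} derived \eqref{mp} from the following condition.

\smallskip\noindent
(A) $(\x_p^\top A_p\x_p-\tr A_p)/p\to0$ in probability whenever $A_p$ are complex $p\times p$ matrices with spectral norms $\|A_p\|=O(1)$.

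\smallskip\noindent
This condition is not necessary, even if $\x_p$ is isotropic, i.e.\ $\e\x_p\x_p^\top=I_p$. A counterexample, due to Adamczak and recalled in \cite{Y2}, is a Gaussian vector placed at random in the first or the second half of the coordinates. For isotropic vectors, Yaskov showed that (A) is equivalent to the Marchenko-Pastur theorem for all proportional-rank projections of $\x_p$ \cite{Y2}, and he characterized \eqref{mp} through quadratic forms in the sample resolvent \cite{Y3}. He gave sufficient conditions not requiring (A) in \cite{Y4}. Xie \cite{X} recently proved a moment-free characterization by projections of one rank, assuming that $|\x_p|^2/p$ has a limit law.

These results concern the convergence itself. As for error probabilities, independence of the columns always gives concentration of $\mu_{pn}$ around its mean at speed $n$ (Guntuboyina and Leeb \cite{GL}). Higher speeds are known for special models. The speed is $n^2$ for Gaussian entries \cite{HP}, and \cite{GZ} gives concentration at this speed for independent entries that are bounded or satisfy a logarithmic Sobolev inequality. Following Bordenave and Caputo \cite{BC}, Groux \cite{G} studied large deviations at speed $n^{1+\alpha/2}$ for i.i.d.\ entries with tails of type $e^{-t^\alpha}$, $0<\alpha<2$.

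In this note we characterize, for an arbitrary law of $\x_p$, every speed faster than $n$. In particular, (A) implies more than \eqref{mp}: the error probabilities decay faster than any exponential in $n$. This stronger conclusion has a converse, which needs no isotropy or moments and involves only the spectrum of the original matrix. At speed $n$ we find the exact asymptotics under \eqref{mp} alone.

\section{Main results}
All projections below are orthogonal and non-random, and the corank of a projection is the dimension of its kernel. Let $L$ be the L\'evy distance. For $\eps>0$, set
\[\pi_n(\eps)=\p\big(L(\mu_{pn},\mu_c)>\eps\big),\qquad
q_p(\eps)=\inf_{\Pi}\sup_{A}\p\big(|\x_p^\top\Pi A\Pi\x_p-\tr A|>\eps p\big),\]
where $\Pi$ runs over projections of corank at most $\eps p$ and $A$ over real symmetric matrices with $0\le A\le I_p$. Both functions are non-increasing in $\eps$.

\begin{theorem}\label{t1}
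There is $\gamma=\gamma(c)\ge1$ such that, for every $\eps\in(0,1/2]$, $\delta=\eps^\gamma$, $n\ge n_0$, and every random vector $\x_p$,
\[\pi_n(\eps)\le\Big(\frac{q_p(\delta)}{\delta}\Big)^{\delta n}\qquad\text{and}\qquad
\pi_n(\delta)\ge\frac12\Big(\frac{q_p(\eps)}4\Big)^n.\]
Here $n_0$ depends only on $\eps$ and the sequence $p(n)$.
\end{theorem}

\begin{theorem}\label{t2}
$(1)$ The relation
\begin{equation}\label{se}
n^{-1}\log\pi_n(\eps)\to-\infty\quad\text{for all }\eps>0
\end{equation}
holds if and only if $(A)$ holds for $\Pi_p\x_p$, where $\Pi_p$ are some projections of corank $o(p)$. For isotropic $\x_p$, \eqref{se} is equivalent to $(A)$.

$(2)$ If $r_n\to\infty$, then
\[\varlimsup\frac{\log\pi_n(\eps)}{nr_n}<0\ \text{ for all }\eps>0\qquad\Longleftrightarrow\qquad
\varlimsup\frac{\log q_p(\eps)}{r_n}<0\ \text{ for all }\eps>0.\]
\end{theorem}

By the Borel-Cantelli lemma, part (1) contains the main theorem of \cite{Y1}. For independent centred entries of variance one, Proposition 2.1 in \cite{Y1} now shows that \eqref{se} is equivalent to the Lindeberg condition. In general the projections are needed: shifting a standard normal vector by $(\sqrt p,0,\ldots,0)$ destroys (A) and preserves \eqref{se}.

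We turn to speed $n$. Let $P$ be the law of $\x_p$. For a law $Q$ on $\bR^p$, write $\e_Q$ for the expectation when the columns are i.i.d.\ with law $Q$, and put $\nu_Q=\e_Q\mu_{pn}$. Let $H(Q|P)$ be the relative entropy.

\begin{theorem}\label{t3}
Assume \eqref{mp}. If $F$ is a real function of probability measures on $[0,\infty)$ that is Lipschitz with respect to $L$, then
\[\frac1n\log\e\, e^{nF(\mu_{pn})}=\sup_Q\big[F(\nu_Q)-H(Q|P)\big]+o(1).\]
\end{theorem}

Thus, at speed $n$, a cheapest way to move the spectrum is to change the law of a column and keep the columns i.i.d. At higher speeds our results give the order of the exponent but not the constant. The next proposition is an example.

\begin{proposition}\label{p}
There are $\eps_0,C>0$ depending only on $c$ such that the following holds for large $n$.

$(1)$ $\pi_n(\eps_0)\ge e^{-Cn^2}$ for every $\x_p$.

$(2)$ If $\x_p$ is centred, isotropic and log-concave, then $\pi_n(\eps)\le e^{-n^{3/2}/C_\eps}$ for each fixed $\eps>0$, with $C_\eps$ depending only on $\eps$ and $c$. If the entries are i.i.d.\ Laplace variables of variance one, then $\pi_n(\eps_0)\ge e^{-Cn^{3/2}}$.
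\end{proposition}

\noindent{\bf Remark.} Theorem \ref{t3} can fail without \eqref{mp}. Let $p=n\ge2$ and let $\x_p/\sqrt p$ be uniform on the standard basis. Then $\mu_{pn}=\delta_1$ with probability $n!/n^n\ge e^{-n}$. For $Q\ll P$, however, $\nu_Q$ is a mixture of binomial laws with $n$ trials, so $\nu_Q(\{1\})\le1/2$ and $L(\nu_Q,\delta_1)\ge1/4$. With $F=-8L(\cdot,\delta_1)$, the left-hand side is at least $-1$ and the supremum is at most $-2$.

\section{Proofs}
We write $x_1,\ldots,x_n$ for the columns, $x$ for a generic column, and $\|\cdot\|_F$ for the Frobenius norm. Until the proof of Theorem \ref{t3}, constants $C$ depend only on $c$, and the threshold in ``large $n$'' does not depend on the law of the columns. We begin with some known facts.

\begin{lemma}\label{l1}
$(1)$ Adding a matrix of rank $r$ to $\X_{pn}$ changes the distribution function of $\mu_{pn}$ by at most $r/p$.

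$(2)$ $\sup_Q\e_QL(\mu_{pn},\nu_Q)\to0$.

$(3)$ For laws $\mu,\nu$ on $[0,\infty)$, $T\ge1$ and $j=1,2$, we have $|\int\min\{\lambda,T\}^j\,d(\mu-\nu)|\le4T^jL(\mu,\nu)$.

$(4)$ If $|x|^2\le Kn$ $Q$-a.s.\ and $\|\e_Qxx^\top\|\le K$, then $\int\lambda^jd\nu_Q$ is bounded in terms of $K$ and $j\in\mathbb N$.

$(5)$ Let $\lambda_1\ge\lambda_2\ge\ldots$ be the eigenvalues of $\X_{pn}^\top\X_{pn}$ and $k\le m<n$. Then some $m$ columns span a subspace $W$ with $\sum_j\dist(x_j,W)^2\le\frac{m+1}{m+1-k}\sum_{i>k}\lambda_i$.
\end{lemma}

Part (1) is Theorem A.44 in \cite{BS}. Together with the Efron-Stein inequality, it bounds the variance of the $\mu_{pn}$-mass of any half-line by $n/p^2$. Using this on a finite grid of quantiles of $\nu_Q$ gives (2); see also \cite{GL}. Part (3) is integration by parts.

For (4), write $\Sigma=n^{-1}\X_{pn}\X_{pn}^\top=M+ww^\top$ with $w=x_1/\sqrt n$, so that $\e\tr\Sigma^j=n\e\, w^\top(M+ww^\top)^{j-1}w$. Expand the power. By H\"older's inequality, each of the $2^{j-1}$ terms is at most $|w|^{2(j-1-i)}w^\top M^iw$, where $i<j$ is the number of factors $M$. Since $n\e\, w^\top M^iw\le K\e\tr\Sigma^i$, induction on $j$ applies.

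Part (5) is the volume sampling bound of Guruswami and Sinop \cite{GS}. It is trivial if the rank is at most $m$. Otherwise, choose $m$ columns with probability proportional to their Gram determinant. The mean of the left-hand side is then $(m+1)\sigma_{m+1}/\sigma_m$, where $\sigma_j$ are the elementary symmetric polynomials of the $\lambda_i$. Every set of $m+1$ indices has at least $m+1-k$ elements above $k$, so $(m+1-k)\sigma_{m+1}\le\sigma_m\sum_{i>k}\lambda_i$.

The next lemma recovers information about a column from the spectrum, with no moment assumptions.

\begin{lemma}\label{l2}
There is $C=C(c)$ with the following property. Let $\delta>0$ and $\eta=C\delta^{1/108}$. If $n$ is large and $L(\nu_Q,\mu_c)\le\delta$, then there are a projection $\Pi$ of corank at most $\eta p$ and a Borel set $\cE$ with $Q(\cE)\ge1-\eta$ such that $y=\Pi x\,I(x\in\cE)$ and $V=\e_Qyy^\top$ satisfy
\[\big||y|^2-p\big|\le\eta p\ \text{ for }x\in\cE,\qquad\|V\|\le b+1,\qquad\|V-I_p\|_F^2\le\eta p.\]
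\end{lemma}

\begin{proof}[\bf Proof]
Put $\alpha=\delta^{1/12}$. We may assume that $\alpha$ is below a small constant depending on $c$, since $\Pi=0$ and $\cE=\emptyset$ work when $\eta\ge1$.

\emph{Step 1: a non-random subspace.} By Lemma \ref{l1}(2), $L(\mu_{pn},\mu_c)\le2\delta$ with $Q^n$-probability at least $1/2$. On this event, at most $k=\lfloor2\delta p\rfloor$ eigenvalues of $n^{-1}\X_{pn}\X_{pn}^\top$ exceed $b+1$. By Lemma \ref{l1}(3), all but the $k$ largest have sum at most $(1+C\delta)p$. Lemma \ref{l1}(5) with $m=\lceil\sqrt\delta p\rceil$ gives $m$ columns whose span $W$ satisfies
\begin{equation}\label{w}
\sum_{j}\dist(x_j,W)^2\le(1+C\sqrt\delta)np.
\end{equation}
We now use the sample compression argument of Littlestone and Warmuth \cite{LW}. By symmetry, \eqref{w} holds for $W={\rm span}(x_1,\ldots,x_m)$ with probability at least $\frac12\binom nm^{-1}\ge e^{-C\alpha^4n}$. Fix values of $x_1,\ldots,x_m$ for which the conditional probability is at least as large, and let $\Pi_1$ project onto $W^\perp$.

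The variables $\xi_j=\min\{|\Pi_1x_j|^2/p,1/\alpha\}$, $j>m$, are i.i.d. By Hoeffding's inequality, their sum falls $tn$ or more below its mean with probability at most $e^{-2t^2\alpha^2n}$. Comparing the two bounds, we get $(n-m)\e\xi_j\le(1+C\alpha)n$, and hence $\e\xi_j\le1+C\alpha$.

\emph{Step 2: truncation at a constant level.} Let $y^{(1)}=\Pi_1x\,I(|\Pi_1x|^2\le p/\alpha)$. Denote its second moment matrix by $V_1$, and the mean ESD generated by $n$ copies of it by $\nu_1$. Step 1 gives $Q(|\Pi_1x|^2>p/\alpha)\le C\alpha$ and $\int\lambda\,d\nu_1\le1+C\alpha$. By Lemma \ref{l1}(1) and (3), $L(\nu_1,\mu_c)\le C\alpha$ and
\[\int(\lambda-b)^+d\nu_1=\int\lambda\,d\nu_1-\int\min\{\lambda,b\}\,d\nu_1\le C\alpha.\]
On symmetric matrices, $M\mapsto\tr(M-bI)^+$ is convex and dominates $\sum_i(M_{ii}-b)^+$. Applying the first property to the sample covariance matrix and the second to the Gram matrix, we obtain
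\[\tr(V_1-bI_p)^+\le C\alpha p,\qquad n\,\e(|y^{(1)}|^2/n-b)^+\le C\alpha p.\]
Let $\Pi$ be $\Pi_1$ minus the spectral projection of $V_1$ for $(b+1,\infty)$, and let $\cE_2=\{|\Pi_1x|^2\le(b+1)n\}$. Then $\Pi$ is a projection of corank at most $C\alpha p$, and $Q(\cE_2)\ge1-C\alpha$. Put $y^{(2)}=\Pi x\,I(x\in\cE_2)$ and define $V_2,\nu_2$ as before. We have $|y^{(2)}|^2\le(b+1)n$, $\|V_2\|\le b+1$ and $L(\nu_2,\mu_c)\le C\alpha$.

\emph{Step 3: two moments.} Let $m_j=\int\lambda^jd\nu_2$. Lemma \ref{l1}(4) gives $m_3\le C$, so Lemma \ref{l1}(3) with $T=\alpha^{-1/3}$ yields $|m_1-1|+|m_2-1-c|\le C\alpha^{1/3}$. Since $m_1=\tr V_2/p$ and $m_2=(1-1/n)\tr V_2^2/p+\e|y^{(2)}|^4/(np)$,
\[\frac{\|V_2-I_p\|_F^2}p+\frac pn\,\e\Big(\frac{|y^{(2)}|^2}p-1\Big)^2=m_2+\frac{\tr V_2^2}{np}+\Big(1+\frac pn\Big)(1-2m_1)\le C\alpha^{1/3}.\]
Take $\cE=\{x\in\cE_2:||\Pi x|^2-p|\le\alpha^{1/9}p\}$. Chebyshev's inequality gives $Q(\cE)\ge1-C\alpha^{1/9}$. Also $0\le V\le V_2$ and $\|V_2-V\|_F^2\le(b+1)\tr(V_2-V)\le C\alpha^{1/9}p$. As $\alpha^{1/9}=\delta^{1/108}$, the lemma follows.
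\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t1}]
\emph{The upper bound.} We replace the columns by Gaussian ones one at a time, as in Lemmas 3.4 and 3.6 of \cite{Y2}, and count the steps at which the replacement is inaccurate.

We may assume that $q_p(\delta)<\delta$. Fix $q\in(q_p(\delta),\delta)$ and a projection $\Pi$ for which the supremum in the definition of $q_p(\delta)$ is at most $q$. Put $y_k=\Pi x_k$. Let $g_1,\ldots,g_n$ be standard normal vectors in $\bR^p$ and $u$ be uniform on $[-1,b+1]$, independent of each other and of the columns. Write $\e'$ and $\p'$ for integration over $(g_1,\ldots,g_n,u)$ only. Set $v=\eps^2/100$ and $z=u+iv$.

For $M\ge0$, $G=(M-zI_p)^{-1}$ and $w\in\bR^p$, define
\[\psi(M,w)=\tr(M+ww^\top/n-zI_p)^{-1}-\tr G=-\frac{w^\top G^2w}{n+w^\top Gw},\qquad\psi_0(M)=-\frac{\tr G^2}{n+\tr G}.\]
Diagonalizing $M$ shows that $|\psi|,|\psi_0|\le1/v$ and $|z||n+\tr G|\ge\Im(zn+z\tr G)\ge nv$. Therefore
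\[|\psi(M,w)-\psi_0(M)|\le\frac C{nv}\Big(|w^\top G^2w-\tr G^2|+\frac1v|w^\top Gw-\tr G|\Big).\]
Fix $M$ and $z$. For $w=g_k$, the right-hand side has mean at most $C/(v^3\sqrt n)$. The real and imaginary parts of $vG$ and $v^2G^2$ are each a difference of two matrices between $0$ and $I_p$. Hence, for $w=y_k$, the right-hand side is at most $C_0\delta/v^3$ outside an event of probability at most $8q$, where $C_0=C_0(c)$.

Let $M_k=n^{-1}(\sum_{j<k}y_jy_j^\top+\sum_{j>k}g_jg_j^\top)$ and
\[\beta_k=\p'\big(|\psi(M_k,y_k)-\psi_0(M_k)|>C_0\delta/v^3\big).\]
Then $\beta_k\in[0,1]$ depends only on $y_1,\ldots,y_k$, and $\e(\beta_k|y_1,\ldots,y_{k-1})\le8q$. It follows that $\e\exp(t\sum\beta_k)\le\exp(8qne^t)$ for $t\ge0$. The choice $e^t=e\delta/q$ gives
\begin{equation}\label{bad}
\p\Big(\sum_k\beta_k>8e\delta n\Big)\le(q/\delta)^{8e\delta n}\le(q/\delta)^{\delta n}.
\end{equation}

Let $s_y$, $s_g$ and $s$ be the Stieltjes transforms, at $z$, of the ESD built from $(y_k)$, the ESD built from $(g_k)$, and $\mu_c$. Then $p(s_y-s_g)=\sum_k[\psi(M_k,y_k)-\psi(M_k,g_k)]$. Moreover, $\e'|s_g-s|\to0$ by the Marchenko-Pastur theorem for Gaussian matrices. So, for large $n$ and outside the event in \eqref{bad},
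\[\int_{-1}^{b+1}|s_y-s|\,du=(b+2)\,\e'|s_y-s|\le C\delta/v^3.\]
As functions of $u$, $\Im s_y/\pi$ and $\Im s/\pi$ are the densities of the corresponding measures convolved with the Cauchy law of scale $v$. This convolution moves any law by at most $\sqrt v$ in L\'evy distance, and the convolved $\mu_c$ has mass at most $v$ outside $[-1,b+1]$. Using Lemma \ref{l1}(1) as well, we get
\[L(\mu_{pn},\mu_c)\le\delta+2\sqrt v+v+C\delta/v^3\le\eps\]
if $\gamma$ is large enough. Letting $q\downarrow q_p(\delta)$ proves the upper bound.

\emph{The lower bound.} Put $q=q_p(\eps)/4$ and suppose, to the contrary, that $\pi_n(\delta)<q^n/2$. Let $\cQ$ be the set of laws $Q\ll P$ with $dQ/dP\le1/q$. It contains $P$ conditioned on any set of probability at least $q$. For $Q\in\cQ$, we have $Q^n(L(\mu_{pn},\mu_c)>\delta)<1/2$, and so $L(\nu_Q,\mu_c)\le2\delta$ for large $n$ by Lemma \ref{l1}(2). Thus Lemma \ref{l2} applies to all $Q\in\cQ$ with the same $\eta=C\delta^{1/108}$, which is small if $\gamma$ is large. Its projection depends on $Q$, and the main task is to remove this dependence.

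\emph{Step 1: lower tails.} We claim that
\begin{equation}\label{low}
P(x^\top Bx<\tr B-2\sqrt\eta\,p)<q\quad\text{whenever }0\le B\le I_p.
\end{equation}
Otherwise, let $Q$ be $P$ conditioned on this event, and take $\Pi,y,V$ from Lemma \ref{l2}. Let $R$ project onto $(B^{1/2}\ker\Pi)^\perp$ and put $B'=B^{1/2}RB^{1/2}$. Then $0\le B'\le B$, $B'=\Pi B'\Pi$ and $\tr B'\ge\tr B-\eta p$. Hence
\[\e_Qx^\top Bx\ge\e_Qy^\top B'y=\tr(B'V)\ge\tr B'-\sqrt p\,\|V-I_p\|_F\ge\tr B-2\sqrt\eta\,p,\]
contrary to the choice of $Q$.

\emph{Step 2: one subspace for all $Q$.} Put $m=\lceil\sqrt\eta\,p\rceil$. We claim that there is a subspace $W_0$ of dimension at most $m$ with
\begin{equation}\label{up}
P\big(\dist(x,W_0)^2>(1+C\sqrt\eta)p\big)<q.
\end{equation}
For a finitely supported probability measure $\rho$ on subspaces of dimension at most $\eta p$, let
\[h_\rho(x)=\rho\{W:\dist(x,W)^2>(1+\eta)p\}.\]
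Lemma \ref{l2} gives $\inf_\rho\e_Qh_\rho\le\eta$ for each $Q\in\cQ$. By the minimax theorem \cite{F}, $\sup\inf=\inf\sup$ for a function on a product of two convex sets that is affine in each variable, provided the set of the supremum is compact and the function is continuous in that variable. This applies here, because the densities of laws in $\cQ$ form a weakly compact convex subset of $L_2(P)$. So there is $\rho$ with $\e_Qh_\rho<2\eta$ for all $Q\in\cQ$. Conditioning as in Step 1 shows that $P(h_\rho\ge2\eta)<q$. Choose a compact set $S\subset\{h_\rho<2\eta\}$ with $P(S)>1-q$.

If the span of $S$ has dimension at most $m$, take it as $W_0$. Otherwise, as in Auerbach's lemma, choose $u_1,\ldots,u_m\in S$ spanning a parallelepiped of maximal volume, and let $W_0$ be their span. Let $d_i$ be the distance from $u_i$ to the span of the other $u_j$, and $D=\min_id_i$. Replacing $u_i$ by $x\in S$ cannot increase the volume. Thus $\dist(x,W_0)\le D$ on $S$, and it remains to bound $D$.

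Since $h_\rho(u_i)<2\eta$ for all $i$, averaging gives a subspace $W$ in the support of $\rho$ and a set of $r\ge m/2$ indices $i$ with $\dist(u_i,W)^2\le(1+\eta)p$. Let $U$ be the $p\times r$ matrix of these $u_i$. Let $Z$ be the matrix of the corresponding vectors of the dual basis in $W_0$. Then $Z^\top U=I_r$, and the columns of $Z$ have lengths $1/d_i\le1/D$. If $\Pi$ projects onto $W^\perp$, then $Z^\top\Pi U-I_r$ has rank at most $\eta p$. Hence at least $r-\eta p$ singular values of $Z^\top\Pi U$ are at least $1$. The sum of all its singular values is at most $\|Z\|_F\|\Pi U\|_F$, so
\[r-\eta p\le r\sqrt{(1+\eta)p}\,/D.\]
As $\eta p/r\le2\sqrt\eta$, we get $D^2\le(1+C\sqrt\eta)p$. This proves \eqref{up}.

\emph{Step 3: upper tails.} Let $\Pi_0$ project onto $W_0^\perp$, and let $0\le A\le I_p$. The matrices $B_1=\Pi_0A\Pi_0$ and $B_2=\Pi_0(I_p-A)\Pi_0$ have traces at least $\tr A-m$ and $p-\tr A-m$. By \eqref{low} for $B_1$ and $B_2$, and by \eqref{up},
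\[\tr A-C\sqrt\eta\,p\le x^\top B_1x=|\Pi_0x|^2-x^\top B_2x\le\tr A+C\sqrt\eta\,p\]
with probability at least $1-3q$. Thus $q_p(C\sqrt\eta)\le3q$. If $\gamma$ is large enough, then $C\sqrt\eta\le\eps$, and so $4q=q_p(\eps)\le3q$. This is impossible, since our supposition forces $q>0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t2}]
Taking logarithms in Theorem \ref{t1} gives (2). It also shows that \eqref{se} holds if and only if $q_p(\eps)\to0$ for all $\eps>0$. By a diagonal argument, the latter means that there are projections $\Pi_p$ of corank $o(p)$ with
\[\sup_{0\le A\le I_p}\p\big(|\x_p^\top\Pi_pA\Pi_p\x_p-\tr A|>\eps p\big)\to0\quad\text{for all }\eps>0.\]
This is equivalent to (A) for $\Pi_p\x_p$. In one direction, apply (A) to matrices that nearly attain the supremum. In the other, write $(A_p+A_p^\top)/2$ as a linear combination, with bounded coefficients, of four matrices between $0$ and $I_p$.

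Finally, if $\x_p$ is isotropic and $\Pi_p$ has corank $k=o(p)$, then $\e|\x_p^\top(A_p-\Pi_pA_p\Pi_p)\x_p|\le2\|A_p\|\sqrt{pk}=o(p)$. In this case (A) for $\Pi_p\x_p$ is equivalent to (A) for $\x_p$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t3}]
We need three standard facts about entropy (see Chapters 4 and 8 in \cite{BLM}). Here $\Gamma$ is a law of $(x_1,\ldots,x_n)$ and $f$ is a bounded measurable function of these variables.
\begin{itemize}
\item[(E1)] $\log\e_Pe^f\ge\e_\Gamma f-H(\Gamma|P^n)$, with equality if $d\Gamma/dP^n$ is proportional to $e^f$.
\item[(E2)] If $\Gamma\ll P^n$, then $H(\Gamma|P^n)\le\sum_k\e_\Gamma\log\varphi_k(x_k)$, where $\varphi_k$ is the $P$-density of the conditional law of $x_k$ given the other columns.
\item[(E3)] If changing one argument changes $f$ by at most $K$, then $\e_\Gamma f-\e_Qf\le K\sqrt{nH(\Gamma|Q^n)/2}$.
\end{itemize}
The inequality ``$\ge$'' of the theorem follows from (E1) with $\Gamma=Q^n$ and Lemma \ref{l1}(2).

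For the converse we adapt Austin's entropy approach \cite{Au} to the nonlinear large deviations of Chatterjee and Dembo \cite{CD}. Austin assumes that the discrete gradients of $f$ can be covered by few balls in the uniform norm. Steps 1--4 derive from \eqref{mp} a weaker, averaged form of this property, and Step 5 is his argument.

\emph{Step 1: the fourth moment.} By \eqref{mp}, $\nu_P\to\mu_c$. Apply Lemma \ref{l2} to $P$ with $\delta\to0$ slowly. This gives $\cE$, $y=y(x)$ and $V$, with $\eta\to0$. Put $y_k=y(x_k)$ and $\Sigma=n^{-1}\sum_ky_ky_k^\top$, and let $\mu^y$ be the ESD of $\Sigma$. By Lemma \ref{l1}(1),
\begin{equation}\label{N}
L(\mu_{pn},\mu^y)\le\eta+N/p,\qquad N=\#\{k:x_k\notin\cE\}.
\end{equation}
Thus $\e\mu^y\to\mu_c$. The fifth moments of $\e\mu^y$ are bounded by Lemma \ref{l1}(4), so $\e\tr\Sigma^4/p$ tends to $1+6c+6c^2+c^3$, the fourth moment of $\mu_c$.

Now expand $n^4\tr\Sigma^4=\sum(y_i^\top y_j)(y_j^\top y_k)(y_k^\top y_l)(y_l^\top y_i)$ according to the 15 patterns of equal indices. Either $y=0$ or $|y|^2\ge r:=(1-\eta)p$, and $\e(y^\top Vy)^2\ge(\tr V^2)^2$. Therefore
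\[\e\tr\Sigma^4\ge(1-o(1))\Big[\tr V^4+\frac{4r\tr V^3+2(\tr V^2)^2}n+\frac{6r^2\tr V^2+\e(y_1^\top y_2)^4}{n^2}+\frac{r^3\tr V}{n^3}\Big].\]
Since $\tr V^j\ge p(\tr V/p)^j=(1+o(1))p$, the terms other than $\e(y_1^\top y_2)^4$ already account for the limit. Hence $\e(y_1^\top y_2)^4\le\kappa^3n^3$ for some positive $\kappa=\kappa_n\to0$.

Consider the operator $A\mapsto\e(y^\top Ay)yy^\top$ on symmetric matrices with the Frobenius inner product. It is positive semi-definite, and the squares of its eigenvalues sum to $\e(y_1^\top y_2)^4$. Let $\mathcal U$ be the span of its eigenvectors with eigenvalues above $\kappa n$, and let $R$ project onto $\mathcal U$. Then, for all symmetric $A$,
\begin{equation}\label{U}
\dim\mathcal U\le\kappa n,\qquad\e\|R(yy^\top)\|_F^2\le\kappa^2n^2,\qquad\e\big(y^\top(A-RA)y\big)^2\le\kappa n\|A\|_F^2.
\end{equation}

\emph{Step 2: reduction to resolvents.} For large $n$, $\mu^y$ lies in the compact set of laws on $[0,\infty)$ with mean at most $2$. Fix $\eps>0$. By the Stone-Weierstrass theorem, there are $t_1,\ldots,t_l\ge1$ and a polynomial $\Phi$, not depending on $n$, such that
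\[|F(\mu^y)-\Phi(s(\Sigma))|\le\eps,\qquad\text{where }s(M)=\big(p^{-1}\tr(M+t_iI_p)^{-1}\big)_{i=1}^l.\]
From now on, constants may also depend on $\Phi$ and $l$. Put $f=n\Phi(s(\Sigma))$. It is enough to find laws $Q$ with $dQ/dP\le C$ and
\begin{equation}\label{goal}
\log\e\, e^f\le\e_Qf-nH(Q|P)+o(n).
\end{equation}
Indeed, $F$ is bounded and $\p(N>tn)\le2^n\eta^{tn}$ for every $t>0$. So \eqref{N} gives $\log\e\, e^{nF(\mu_{pn})}\le\log\e\, e^f+\eps n+o(n)$. Also $\e_QN=o(n)$, so \eqref{N} and Lemma \ref{l1}(2) give $\e_Qf\le nF(\nu_Q)+\eps n+o(n)$. The theorem then follows as $\eps\to0$.

\emph{Step 3: the effect of one column.} For $M\ge0$, define a tuple $A(M)=(A_i(M))_{i=1}^{2l}$ by
\[A_i(M)=-\frac np\,\partial_i\Phi(s(M))(M+t_iI_p)^{-2},\qquad A_{l+i}(M)=(M+t_iI_p)^{-1},\qquad i\le l.\]
Let $\Sigma_k=\Sigma-y_ky_k^\top/n$. The resolvents of $\Sigma$ and $\Sigma_k$ at $-t_i$ differ by a matrix of rank and norm at most one. Hence the coordinates of $s(\Sigma)-s(\Sigma_k)$ are at most $1/p$ in absolute value, and
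\begin{equation}\label{A}
\|A_i(M)\|\le C,\qquad\|A_i(\Sigma)-A_i(\Sigma_k)\|_F\le C.
\end{equation}
The Taylor and Sherman-Morrison formulas give, uniformly in the columns,
\[f=n\Phi(s(\Sigma_k))+\sum_{i=1}^l\frac{a_i}{1+a_{l+i}}+O(1/n),\qquad a_i=y_k^\top A_i(\Sigma_k)y_k/n.\]
The vector $(a_i)$ lies in a fixed box $[-C,C]^l\times[0,C]^l$. Extend the sum from this box to a bounded Lipschitz function $\Psi$ on $\bR^{2l}$. For any tuple $B$ of $2l$ symmetric matrices, set
\[h_B(x)=\Psi\big((y(x)^\top B_iy(x)/n)_{i=1}^{2l}\big),\qquad\ell_B=h_B-\log\e_Pe^{h_B},\qquad dQ_B=e^{\ell_B}dP.\]
Note that $|\ell_B|\le C$. Let $\Gamma$ have density proportional to $e^f$ with respect to $P^n$. Its conditional densities satisfy
\begin{equation}\label{cond}
\log\varphi_k=\ell_{A(\Sigma_k)}+O(1/n),
\end{equation}
and in particular they are bounded.

\emph{Step 4: rounding.} Identify $\mathcal U^{2l}$ with $\bR^d$ by an orthonormal basis of $\mathcal U$. By \eqref{U}, $d=o(n)$. Let $\xi$ be uniform on $[0,1]^d$ and independent of everything else. Let $J=(J_i)$ be the point of $\xi+\mathbb Z^d$ nearest to $(RA_i(\Sigma))_i$, with ties broken by a fixed rule and $J=0$ if $d=0$. Given the columns, the rounding error is uniform on $[-1/2,1/2]^d$. Write
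\[J_i-A_i(\Sigma_k)=\big(J_i-RA_i(\Sigma)\big)+R\big(A_i(\Sigma)-A_i(\Sigma_k)\big)-\big(A_i(\Sigma_k)-RA_i(\Sigma_k)\big).\]
The first two terms lie in $\mathcal U$. So, by \eqref{A}, for any vector $w$ not depending on $\xi$,
\[\e_\xi|w^\top(J_i-A_i(\Sigma_k))w|\le C\|R(ww^\top)\|_F+|w^\top(A_i(\Sigma_k)-RA_i(\Sigma_k))w|.\]
Let the columns have law $\Gamma$, and take either $w=y_k$ or $w=y(x)$ with an independent $x\sim P$. In both cases, given $(x_j)_{j\ne k}$, the argument of $y(\cdot)$ has a bounded density with respect to $P$. By \eqref{U}, the right-hand side has mean at most $C\sqrt\kappa\,n$. As $\Psi$ is bounded and Lipschitz, the first choice controls $h_J(x_k)-h_{A(\Sigma_k)}(x_k)$, and the second controls the difference of the normalizing constants. We can therefore fix a value of $\xi$ for which
\begin{equation}\label{round}
\sum_k\e_\Gamma|\ell_J(x_k)-\ell_{A(\Sigma_k)}(x_k)|=o(n).
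\end{equation}
The unit cubes centred at the possible values of $J$ have disjoint interiors and lie in a ball of radius $C\sqrt n$. Comparing volumes, we see that $J$ takes at most $(Cn/d)^{d/2}=e^{o(n)}$ values (one value if $d=0$). Its Shannon entropy $H(J)$ is thus $o(n)$.

\emph{Step 5: entropy.} Let $w_B=\Gamma(J=B)$, $\Gamma_B=\Gamma(\cdot|J=B)$ and $\Lambda_B=\sum_k\ell_B(x_k)$. By the definition of relative entropy,
\[0\le\sum_Bw_BH(\Gamma_B|Q_B^n)=H(\Gamma|P^n)+H(J)-\e_\Gamma\Lambda_J.\]
On the other hand, (E2), \eqref{cond} and \eqref{round} give $H(\Gamma|P^n)\le\e_\Gamma\Lambda_J+o(n)$. It follows that the sum above is $o(n)$ and that $H(\Gamma|P^n)=\e_\Gamma\Lambda_J+o(n)$.

Changing one column changes $f-\Lambda_B$ by at most $C$. Hence (E1), (E3) and the concavity of the square root yield
\[\log\e\, e^f=\sum_Bw_B\e_{\Gamma_B}(f-\Lambda_B)+o(n)\le\sum_Bw_B\e_{Q_B}(f-\Lambda_B)+o(n).\]
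Since $\e_{Q_B}\Lambda_B=nH(Q_B|P)$, one of the laws $Q_B$ satisfies \eqref{goal}.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{p}]
Take $\eps_0=5^{-\gamma}$. By Theorem \ref{t1}, we only have to estimate $q_p$. Let $\Pi$ have corank at most $p/5$, and put $y=\Pi\x_p$.

(1) If $\p(|y|^2<p/2)\ge1/2$, take $A=I_p$. Otherwise, let $\theta$ be an independent uniform unit vector. Given $y$, the spherical cap event $(\theta^\top y)^2\ge|y|^2/2$ has probability at least $e^{-Cp}$. So some fixed $A=\theta\theta^\top$ has $\p(y^\top Ay\ge p/4)\ge e^{-Cp}/2$, while $\tr A=1$. Thus $q_p(1/5)\ge e^{-Cp}/2$ for large $p$.

(2) Gu\'edon and Milman \cite{GM} proved that a centred isotropic log-concave vector $w$ in $\bR^m$ satisfies
\[\p\big(\big||w|-\sqrt m\big|\ge t\sqrt m\big)\le C\exp\big(-\sqrt m\min\{t,t^3\}/C\big),\qquad t>0,\]
with a universal constant $C$. Apply this to the marginals of $\x_p$. We get $\p(|\x_p^\top A\x_p-\tr A|>\eps p)\le C_\eps e^{-\sqrt p/C_\eps}$ for projections $A$ of rank at least $p/2$, and then for all projections by subtracting from $I_p$. Every $A$ with $0\le A\le I_p$ is within $1/k$, in norm, of an average of $k$ projections. Taking $k$ of order $1/\eps$ gives $q_p(\eps)\le C_\eps e^{-\sqrt p/C_\eps}$ with a larger $C_\eps$.

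For Laplace entries $X_{p1},\ldots,X_{pp}$, choose $i$ with $\Pi_{ii}\ge1/2$, and let $\theta$ be the normalized $i$-th column of $\Pi$. Then $\theta^\top y=\theta^\top\x_p$ and $\theta_i\ge1/\sqrt2$. By symmetry,
\[\p\big((\theta^\top y)^2\ge p\big)\ge\tfrac12\p\big(|X_{pi}|\ge\sqrt{2p}\big)=\tfrac12e^{-2\sqrt p}.\]
Hence $q_p(1/5)\ge e^{-2\sqrt p}/2$ for large $p$.
\end{proof}

\end{document}
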